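# An Ode to the Double Bracket: The Sorting Flow Is a Universal Computer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brockett's double-bracket flow $\dot H=[H,[H,N]]$ sorts lists and diagonalizes matrices. The ODEtoODE architecture uses it to generate the weights of a Neural ODE, and its authors suggested that learned flows of this kind might solve other combinatorial problems. We prove that the flow can carry out every efficient computation. With the fixed matrix $N=\mathrm{diag}(1,\dots,d)$, it evaluates any Boolean circuit of size $s$ in dimension $O(s)$ and time $O(s^2\log s)$. The input enters the initial matrix affinely, and the output appears in the signs of the limiting eigenvectors. Predicting the flow is therefore P-complete. The same flow evaluates deep quadratic networks to any accuracy, in a dimension independent of that accuracy. We also show that double-bracket flows generate every continuous path of orthogonal weights, up to arbitrarily small error. The main tool is an exactly solvable interaction between $2\times2$ blocks, which makes each block behave as a neuron.

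## 1 Introduction

In a nested Neural ODE, one differential equation supplies the weights of another. The ODEtoODE architecture of Choromanski et al. [9] evolves activations by a Neural ODE [8],

$$\dot x_t=f(W_tx_t+b),\tag{1}$$

with $f$ applied elementwise and $W_t$ in the orthogonal group $\mathcal O(d)$. In its isospectral version, ISO-ODEtoODE, two symmetric matrices $Q,N$ determine how the weights move:

$$\dot W_t=W_t[H_t,N],\qquad H_t=W_t^\top QW_t.\tag{2}$$

Here $[A,B]=AB-BA$. Then $H_t$ follows the *double-bracket flow* $\dot H=[H,[H,N]]$, which Brockett [6] introduced as an analog computer. We call (2) with $N=\mathrm{diag}(1,\dots,d)$ and $W_0=I$ the *sorting flow of $Q$*.

The program of [9] rests on finding expressive flows on $\mathcal O(d)$, and that paper closes by proposing learned isospectral flows for combinatorial tasks. Yet (2) looks very restricted. It is gradient ascent on $\mathrm{tr}(W^\top QWN)$, a function whose local maxima are all global. It has no nonconstant periodic orbits, and its generic limit is an eigendecomposition. For tridiagonal $Q$, the sorting flow is the Toda lattice and has a closed-form solution. What can such a flow compute?

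We show that it can compute whatever a circuit can, with only a constant-factor overhead in dimension. Our contributions are as follows.

- We identify a deep feedforward network inside the double-bracket flow. It has one neuron per $2\times2$ diagonal block, and its weights can be programmed freely (Sec. 3 and 4.1).
- We prove that the sorting flow evaluates all Boolean circuits and all bounded arithmetic circuits. Thus a single flow of polynomial dimension solves weighted matching, linear programming, or any other polynomial-time problem. The Boolean result also holds for the discretization used in [9], with polynomially many steps (Sec. 4.2).
- We prove that (2) approximates every continuous orthogonal path. Consequently, ISO-ODEtoODEs emulate all Neural ODEs of the form (1) with continuous weights of norm at most one (Sec. 4.3).

The proofs are in the Appendix. Sec. 5 states the limits of these results, and Sec. 6 discusses their wider consequences.

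## 2 Related work

**Matrix flows as computers.** The closest work is Brockett's [6]; see also [12]. It treats sorting, diagonalization and linear programming. Its encoding of a linear program has one coordinate per vertex of the feasible polytope, so it can be exponentially large. Brockett and Wong [7] approach assignment through a sum of bracket terms, which can have spurious local optima. Brockett [5] simulates finite automata by smooth systems driven by external inputs. Our construction uses one autonomous flow with a single bracket term.

**Solvable cases and convergence.** The tridiagonal sorting flow is integrable [3] and is solved by a QR factorization of a matrix exponential [20]. When $Q$ is a projection, the flow is an explicitly solvable Riccati equation [12]. The discretization we use is due to Moore, Mahony and Helmke [17]. Recent studies of these flows concern convergence and the structure of equilibria [16, 23].

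**Universal dynamics.** General polynomial ODEs characterize polynomial time [4], and potential wells can simulate Turing machines [21]. Those constructions are free to design the vector field or the potential. We prescribe the equation for $H$ and choose only its initial condition. Reading an answer from an attractor follows [2]. Discrete precedents for our hardness result are the P-completeness of Gaussian elimination with pivoting [22] and of Householder and Givens QR factorization [15].

**Constrained architectures.** Norm-constrained networks with independently chosen layers approximate all 1-Lipschitz maps [18]. Freely chosen time-dependent generators of rank two approximate arbitrary rotations [13]. In (2), there is no freedom to choose layers or generators after time zero.

## 3 Programming flows on the orthogonal group

Matrix norms are operator norms unless marked otherwise, and $t_+=\max(t,0)$. To cover discretization, fix a step size $\eta\ge0$ and consider

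$$\dot W_t=W_t[H_{\lfloor t\rfloor},N].\tag{3}$$

Here $\lfloor t\rfloor$ is the largest multiple of $\eta$ not exceeding $t$, with $\lfloor t\rfloor=t$ if $\eta=0$. The case $\eta=0$ is (2). For $\eta>0$, the values on the grid satisfy $W_{t+\eta}=W_t\exp(\eta[H_t,N])$, as in [9, 17].

### 3.1 Neurons and synapses

Put

$$\sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \tau=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=\sigma\tau,$$

$$R(\theta)=-\sigma\cos\theta+\tau\sin\theta,\qquad v(\phi)=(\sin\phi,\cos\phi)^\top.$$

For $s$ neurons, let $M=M_0s$, where $M_0\ge10$ is an integer constant. Define

$$\nu_a=1+\frac{s-a}{M},\qquad N_a=\nu_a\sigma,\qquad N=\bigoplus_{a=1}^sN_a,$$

$$r_a=4\nu_a^2,\qquad \rho_{ab}=(\nu_a+\nu_b)^2,\qquad g_{ab}=(\nu_a-\nu_b)^2=\frac{r_a+r_b}{2}-\rho_{ab}.$$

Thus $r_a,\rho_{ab}\in[4,5]$, and $M^{-2}\le g_{ab}\le1$ for $a\ne b$. We partition $H$ into $2\times2$ blocks $H_{ab}$.

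**Neurons.** An isolated block $H_{aa}=\nu_aR(\theta)$ obeys $\dot\theta=r_a\sin\theta$. Its solutions are $\theta=2\arctan(ze^{r_a(t-t_a)})$. The block waits near the unsorted state $-N_a$ and then *fires*, moving to the sorted state $N_a$. We regard $z$ as its value. The sign of $z$ gives the direction of rotation, and $|z|$ shifts the firing time relative to a scheduled time $t_a$.

**Synapses.** For $a<b$, the part of $\dot H_{ab}$ that involves no third block is $\mathcal L_{ab}(H_{aa},H_{bb})H_{ab}$, where

$$\mathcal L_{ab}(A,A')Y=(AY+YA')N_b+N_a(AY+YA')-2AN_aY-2YN_bA'.$$

The block $H_{ab}$ grows until $a$ fires and then decays. Through a quadratic term, this pulse changes the value of $b$. To compute the change, put $\kappa=\nu_b/\nu_a\in[0.9,1]$ and $\alpha=1-(1-\kappa)^2/2$, and define

$$y_\kappa(\theta)=\frac{\cos(\theta/2)^{(1+\kappa)/2}}{\cos(\theta/4)^\kappa}\cdot\frac{v(3\theta/4)+\kappa v(\theta/4)}{1+\kappa},$$

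$$\mathcal I(\kappa)=\int_0^\infty q^{\alpha-1}\,(y_\kappa^\top\tau y_\kappa)(2\arctan q)\,dq.$$

With $\alpha_{ab}=\alpha$ and $\gamma_{ab}=\mathcal I(\kappa)/(\nu_a\nu_b)$, the *activation* from $a$ to $b$ is

$$\varphi_{ab}(z)=\gamma_{ab}\,\mathrm{sgn}(z)\,|z|^{-\alpha_{ab}},\qquad\varphi_{ab}(0)=0.$$

**Lemma 3.1 (exact synapse).** *Let $z\ne0$, $\omega\in\mathbb R$ and $\theta(t)=2\arctan(ze^{r_at})$. The matrix with columns*

$$Y(t)=e^{\rho_{ab}t}\big[\,y_\kappa(\theta),\ -4\omega Jy_\kappa(\theta)\,\big]$$

*solves $\dot Y=\mathcal L_{ab}(\nu_aR(\theta),-N_b)Y$. It satisfies*

$$\|Y(t)\|\le8\max(1,|\omega|)\max(1,|z|^{-1})\,e^{-\rho_{ab}(-t)_+},$$

$$-\frac1{\nu_b}\int_{-\infty}^\infty e^{-r_bt}\,(Y^\top N_aY)_{12}\,dt=\omega\,\varphi_{ab}(z).$$

*Moreover, $\varphi_{ab}(z)\to1/z$ as $M_0\to\infty$, uniformly in $s,a,b$ and $1/4\le|z|\le4$.*

### 3.2 Compiling a network

A *bracket network* consists of real biases $\beta_b$ and weights $\omega_{ab}$, $a<b$. A *$\delta$-run* is a vector $z\in\mathbb R^s$ such that

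$$\Big|z_b-\beta_b-\sum_{a<b}\omega_{ab}\varphi_{ab}(z_a)\Big|\le\delta\qquad(1\le b\le s).\tag{4}$$

The network is *$(B,\delta)$-safe* if all $|\beta_b|,|\omega_{ab}|\le B$ and every $\delta$-run satisfies $1/B\le|z_b|\le B$ for all $b$.

Given $L>0$, schedule neuron $a$ at $t_a=aL$. Define a symmetric matrix $Q$ by

$$Q_{aa}=-\nu_a\sigma+2\nu_a\beta_ae^{-r_at_a}\tau,\qquad Q_{ab}=e^{-\rho_{ab}t_a-r_b(t_b-t_a)/2}\begin{pmatrix}0&-4\omega_{ab}\\1&0\end{pmatrix}\quad(a<b).\tag{5}$$

This matrix is affine in the biases and weights.

The main difficulty is cross-talk. When $a$ fires, it also changes every later synapse $H_{bc}$, as a pivot does in Gaussian elimination. But $H_{bc}$ grows more slowly than the geometric mean of the two neuron amplitudes, by the rate $g_{bc}>0$. Its programmed value must therefore start out relatively large, and it dominates the unwanted change.

## 4 Theoretical results

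### 4.1 Double-bracket flows evaluate deep networks

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Take a $(B,\delta)$-safe network with $B\ge4$ and $0<\delta\le1/4$, and let*

$$L\ge C_0M^2\log(MB/\delta),\qquad0\le\eta\le e^{-3L/M^2}.$$

*Run (3) from $W_0=I$, with $Q,N$ as in Sec. 3. Then $W_t$ converges and $H_\infty$ is diagonal. There is a $\delta$-run $z$ such that, with $\theta_a^*(t)=2\arctan(z_ae^{r_a(t-t_a)})$,*

$$\Big\|H_t-\bigoplus_a\nu_aR(\theta_a^*(t))\Big\|\le\frac\delta M,\qquad\Big\|W_t-\bigoplus_ae^{-\theta_a^*(t)J/2}\Big\|\le\frac\delta M$$

*for all $t\in[0,\infty]$.*

### 4.2 The sorting flow is a universal computer

Below, $C$ denotes an absolute constant. Boolean circuits have fan-in at most two, and their size counts inputs and gates.

**Theorem 2 (Boolean circuits).** *Let $F:\{\pm1\}^n\to\{\pm1\}^m$ have a circuit of size $s\ge2$. There are $d\le Cs$, an affine map $x\mapsto Q(x)$ into the symmetric $d\times d$ matrices, and index pairs $(i_k,j_k)$ such that, for every $x\in\{\pm1\}^n$:*

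1. *$\|Q(x)\|\le2$, and the sorting flow of $Q(x)$ converges to a global maximizer of $\mathrm{tr}(W^\top Q(x)WN)$.*
2. *For all $t\ge Cs^2\log s$ and $k\le m$,*
$$|(W_t)_{i_kj_k}-F_k(x)|\le0.01.$$

*Both statements also hold for every step size $\eta\le s^{-C}$. The map $Q$ has rational coefficients, computable from the circuit in logarithmic space.*

Every polynomial-time function has polynomial-size circuits. So for each input length, one sorting flow of polynomial dimension maps the bits of a weighted graph to a maximum-weight matching. Another maps the bits of a linear program to a solution. The answer can be read at any sufficiently late time, including at equilibrium.

**Corollary 4.1 (P-completeness).** *The following promise problem is P-complete under logarithmic-space reductions. The input is a rational symmetric $Q$, an integer $T\ge1$ in unary, and indices $i,j$. It is promised that $\|Q\|\le2$ and that the sorting flow satisfies $|(W_T)_{ij}|\ge1/2$. Decide the sign of $(W_T)_{ij}$.*

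Unless $\mathrm P=\mathrm{NC}$, no solution formula for the general sorting flow can be evaluated in polylogarithmic time on polynomially many processors.

The flow also computes with real numbers. A *quadratic network* of size $s$ computes $F(x)=p_s$ through

$$p_b=l_b(x)+\sum_{a<b}\big(\lambda_{ab}p_a+\lambda'_{ab}p_a^2\big),$$

where each $l_b$ is affine. It is *$A$-bounded* on $\mathcal X\subset\mathbb R^n$ if all $|p_b|,|l_b|,|\lambda_{ab}|,|\lambda'_{ab}|$ are at most $A$ there. Since $4uv=(u+v)^2-(u-v)^2$, these networks include division-free arithmetic circuits with constant overhead.

**Theorem 3 (real computation).** *Let $F$ be computed by an $A$-bounded quadratic network of size $s$ on $\mathcal X$, with $A\ge2$, and let $0<\varepsilon<1$. There are $d\le Cs$, an affine map $x\mapsto Q(x)$, an index $i$, a gain $0<G\le CA^2/\varepsilon$ and a time*

$$T\le Cs^2\big(s\log A+\log(1/\varepsilon)\big)$$

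*such that, for every $x\in\mathcal X$, we have $\|Q(x)\|\le2$ and the sorting flow of $Q(x)$ satisfies*

$$|G\,(H_T)_{ii}-F(x)|\le\varepsilon.$$

A flow of dimension $d$ thus runs a network with $\Theta(d)$ layers and $\Theta(d^2)$ free weights, the same order as the number of entries of $Q$.

### 4.3 Isospectral flows are universal hypernetworks

We now return to (2) as a source of weights for (1). Let $P=[I_k\ \ 0]\in\mathbb R^{k\times d}$.

**Theorem 4 (all orthogonal paths).** *Let $U:[0,1]\to\mathcal O(k)$ be continuous and $0<\varepsilon<1$. There are $d$, an orthogonal projection $Q$, a symmetric $N$ and $W_0\in\mathcal O(d)$ such that the solution of (2) satisfies*

$$\|PW_t-U_tP\|\le\varepsilon\qquad(0\le t\le1).$$

*If $U$ is $\lambda$-Lipschitz with $\lambda\ge1$, one can take $d\le Ck\lambda/\varepsilon^2$.*

In particular, a block of this gradient flow can follow a closed loop as many times as we wish.

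**Corollary 4.2.** *Let $f$ be 1-Lipschitz with $f(0)=0$. Let $A_t\in\mathbb R^{k\times k}$ be continuous on $[0,T]$, with $\|A_t\|\le1$. For every $\varepsilon>0$, there is a flow (2) such that, for all $y_0,b\in\mathbb R^k$, the solutions of*

$$\dot y=f(A_ty+b),\qquad\dot x=f(W_tx+P^\top b),\qquad x_0=P^\top y_0$$

*satisfy $\|Px_t-y_t\|\le\varepsilon(\|y_0\|+\|b\|)$ on $[0,T]$.*

*For $f=|\cdot|$ and unrestricted dimension and horizon, ISO-ODEtoODEs approximate every continuous map uniformly on compact sets. The input matrix can have orthonormal columns and the output matrix orthonormal rows.*

The first statement includes gated ODEtoODEs [9] and the non-autonomous models $\dot y=f(A_ty)$ of [10] with $\|A_t\|\le1$. The emulation keeps the horizon unchanged. For $T=1$ and $f=|\cdot|$, the gradient bounds of [9, Lemma 4.1] therefore still apply.

## 5 Conclusion

A single double-bracket flow can evaluate arbitrary circuits and generate arbitrary orthogonal weight paths. These are results about expressivity, and they do not show that training finds the required parameters. The programs also contain exponentially small entries. In Theorem 2 those entries have polynomially many bits, but we do not claim robustness to additive noise of inverse-polynomial size. Whether universality survives such noise remains open.

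## 6 Broader impact

**Combinatorial layers.** The proposal in [9] to learn isospectral flows for combinatorial tasks meets no obstacle of expressivity within polynomial time. Formula (5) gives explicit initializations that implement a known algorithm.

**Implicit bias.** The objective $\mathrm{tr}(W^\top QWN)$ is maximized by any suitably ordered eigenbasis. Theorem 2 shows that it is nevertheless P-hard to determine which maximizer gradient ascent selects, even though the maximizers differ only by column signs.

# APPENDIX

## A Proof of Lemma 3.1

**The differential equation.** With $R=R(\theta)$, the equation for $Y$ reads

$$\dot Y=\big(\nu_b^2I+\nu_a^2(\sigma R-2R\sigma)\big)Y+\nu_a\nu_b(R-\sigma)Y\sigma.$$

We have $\sigma R-2R\sigma=I\cos\theta+3J\sin\theta$ and $R-\sigma=2\cos(\theta/2)R(\theta/2)$. So the first and second columns must solve, with signs $+$ and $-$ respectively,

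$$\nu_a^{-2}\dot y=(\kappa^2+\cos\theta)y+3\sin\theta\,Jy\pm2\kappa\cos(\theta/2)R(\theta/2)y.$$

Since $J$ anticommutes with $R(\theta/2)$, it maps solutions of the first equation to solutions of the second. It suffices to treat the sign $+$.

Write $v_k=v(k\theta/4)$ and $p=v_3+\kappa v_1$. We use $\dot\theta=4\nu_a^2\sin\theta$ and the identities

$$v'=Jv,\qquad R(\phi)v(\psi)=v(\phi-\psi),\qquad v_3-v_{-1}=2\sin(\theta/2)Jv_1.$$

They give

$$3\sin\theta\,Jp-\nu_a^{-2}\dot p=2\kappa\cos(\theta/2)(v_3-v_{-1}),\qquad R(\theta/2)p=v_{-1}+\kappa v_1.$$

Hence a scalar multiple $h(t)p$ is a solution whenever

$$\dot h/h=\nu_a^2\big(\kappa^2+\cos\theta+2\kappa\cos(\theta/2)\big).$$

Put $c=\cos(\theta/2)$. The logarithmic time derivatives of $\cos(\theta/2)$ and $\cos(\theta/4)$ are $4\nu_a^2(c^2-1)$ and $2\nu_a^2(c^2-c)$. Since $\rho_{ab}=\nu_a^2(1+\kappa)^2$, the function $h=e^{\rho_{ab}t}c^{(1+\kappa)/2}\cos(\theta/4)^{-\kappa}$ satisfies this condition.

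**The bound.** For $q=\tan(\theta/2)$,

$$\|y_\kappa(\theta)\|\le2(1+q^2)^{-(1+\kappa)/4}.\tag{6}$$

The columns of $Y$ are orthogonal and $r_a(1+\kappa)/2\ge\rho_{ab}$, so the stated bound follows.

**The integral.** Since $\sigma J=\tau$,

$$(Y^\top N_aY)_{12}=-4\omega\nu_ae^{2\rho_{ab}t}\,y_\kappa^\top\tau y_\kappa.$$

The function $y_\kappa^\top\tau y_\kappa$ is odd in $\theta$, and $2\rho_{ab}-r_b=\alpha r_a$. After substituting $q=|z|e^{r_at}$, the expression in the lemma becomes

$$\frac{4\omega}{\kappa r_a}\,\mathrm{sgn}(z)|z|^{-\alpha}\,\mathcal I(\kappa)=\omega\varphi_{ab}(z).$$

**The limit.** By (6) and dominated convergence, $\mathcal I$ is continuous on $[0.9,1]$. Also $y_1(\theta)=\cos(\theta/2)v(\theta/2)$, so

$$\mathcal I(1)=\int_0^\infty\frac{2q}{(1+q^2)^2}\,dq=1.$$

As $1\le\nu_a\le1+1/M_0$, both $\gamma_{ab}$ and $\alpha_{ab}$ tend to $1$ uniformly. ∎

## B Proof of Theorem 1

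**Conventions.** Set

$$\xi=e^{-L/(2M^2)},\qquad K=\xi^{-1/8},\qquad T=(s+1)L.$$

Thus $\eta\le\xi^6$. Write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le(MBL)^CY$ for an absolute $C$ independent of $C_0$. Summing over blocks or integrating over $[0,T]$ costs only such a factor.

Only finitely many constants $C$ occur, and $K$ is exponential in $L/M^2$. We can therefore choose $C_0$ so that every hidden factor is at most $\delta K/M$. In particular, for $Y>0$,

$$X\lesssim Y\ \Longrightarrow\ |X|<KY,\qquad X\lesssim K^{-1}\ \Longrightarrow\ |X|\le\delta/M.\tag{7}$$

The off-diagonal entries of $Q$ are at most $4Be^{-4L}$ in absolute value, so $\|H_t\|=\|Q\|\le2$.

**Block equations.** From (3),

$$\dot H=H^2N+NH^2-2HNH+E,\qquad E_t=[H_t,[H_{\lfloor t\rfloor}-H_t,N]].$$

In blocks, for $a<b$,

$$\dot H_{bb}=[H_{bb},[H_{bb},N_b]]+S_{bb},\qquad\dot H_{ab}=\mathcal L_{ab}(H_{aa},H_{bb})H_{ab}+S_{ab},$$

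where, for $a\le b$,

$$S_{ab}=E_{ab}+\sum_{c\notin\{a,b\}}\big(H_{ac}H_{cb}N_b+N_aH_{ac}H_{cb}-2H_{ac}N_cH_{cb}\big).$$

Since $N_b$ is diagonal and traceless, the off-diagonal entry of $S_{bb}$ is

$$\Sigma_b=(E_{bb})_{12}-2\sum_{c\ne b}(H_{cb}^\top N_cH_{cb})_{12}.\tag{8}$$

**Envelopes.** Define the following functions of $t$:

$$w_b=e^{-r_b(t_b-t)_+/2},\qquad u_b=e^{-|t-t_b|}+\xi,$$

$$m_{ab}=m_{ba}=w_aw_be^{g_{ab}(t_a-t)_+}\quad(a\le b),\qquad\Lambda_{ab}=w_b(t_a)e^{-\rho_{ab}(t_a-t)_+}\quad(a<b).$$

Then $m_{ab}$ is nondecreasing and $\Lambda_{ab}(t)=m_{ab}(\min(t,t_a))$. Also $u_c\le2\xi$ whenever $|t-t_c|\ge L/2$. We have

$$w_aw_b\le m_{ab}\le\min(w_a,w_b),\qquad\Lambda_{ab}\le\min(u_aw_b,\ u_bw_a,\ \xi^4).\tag{9}$$

The first pair of inequalities follows from $r_c/2-g_{ab}\ge1$ for all $c$. So do the bounds $\Lambda_{ab}\le u_aw_b$ and $\Lambda_{ab}\le u_bw_a$ for $t\le t_a$. At all times, $\Lambda_{ab}\le e^{-2L}\le\xi^4$. For $t>t_a$, we have $u_bw_a\ge\xi$ and $\Lambda_{ab}/w_b\le\max(e^{-2(t-t_a)},e^{-2L})\le u_a$.

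For a $2s\times2s$ matrix $X$, let $\|X\|_t$ be the largest of the numbers $|X_{ii}|$ and $|X_{ij}|/m_{ab}(t)$, where $i\ne j$ lie in blocks $a,b$. This norm is nonincreasing in $t$. By (9), $m_{ac}m_{cb}\le m_{ab}\le1$, so $\|XY\|_t\le2s\|X\|_t\|Y\|_t$.

**Bootstrap.** Consider the bounds

$$\|H_{cb}\|\le Ku_cw_b\ \text{ and }\ \|H_{cb}\|\le\xi^2\ \text{ for all }c\ne b,\qquad\|H\|_t\le K^3.\tag{10}$$

We have $\|Q_{ab}\|\le4B\Lambda_{ab}(0)$ and $|(Q_{bb})_{12}|\le3Bm_{bb}(0)$. By (7) and (9), the bounds hold strictly at $t=0$. Let $[0,t^*]\subset[0,T]$ be the maximal interval on which they hold. Steps 1–4 take place on this interval.

### Step 1: the source terms

For $t'\le t$, submultiplicativity gives $\|\dot H_{t'}\|_t\lesssim K^6$. Hence $\|E_t\|_t\lesssim\eta K^9\le\xi^4$. Together with (10), this yields

$$\|S_{bb}\|\lesssim\xi^4,\qquad|\Sigma_b|\lesssim K^2w_b^2.\tag{11}$$

For $a<b$, it yields

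$$\|S_{ab}\|\lesssim\begin{cases}K^2\xi\,\Lambda_{ab},&t\le t_a,\\ \xi^2\min(Kw_b,\xi^2),&t>t_a.\end{cases}\tag{12}$$

For the second line, use $\|H_{ac}\|\le\xi^2$ and both bounds on $H_{cb}$. For the first, use

$$\|H_{ac}\|\|H_{cb}\|\le K^2u_c^2w_aw_b=K^2u_c^2\,e^{-g_{ab}(t_a-t)}\Lambda_{ab}.$$

If $t_a-t\ge L/2$, the exponential is at most $\xi$. Otherwise $u_c\le2\xi$, because $c\ne a$. This is the suppression of cross-talk described in Sec. 3.2.

### Step 2: the diagonal blocks

Write $H_{bb}=\ell_bI+\mu_bR(\theta_b)$, with $\mu_b>0$, $\theta_b$ continuous and $|\theta_b(0)|<\pi/2$. The isolated flow preserves $\ell_b$ and $\mu_b$. So (5) and (11) give $|\ell_b|+|\mu_b-\nu_b|\lesssim\xi^4$.

Let $\Sigma_b'=\frac12\mathrm{tr}(\sigma S_{bb})$. Since $[R,[R,\sigma]]=4\sin\theta\,R'(\theta)$,

$$\dot\theta_b=4\nu_b\mu_b\sin\theta_b+\mu_b^{-1}(\Sigma_b'\sin\theta_b+\Sigma_b\cos\theta_b).\tag{13}$$

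For $t\le t_b$, put $\zeta_b=w_b^{-2}\tan(\theta_b/2)$. Then $\zeta_b(0)=\beta_b+\tilde O(\xi)$ and

$$\dot\zeta_b=\Big(4\nu_b(\mu_b-\nu_b)+\frac{\Sigma_b'}{\mu_b}\Big)\zeta_b+\frac{1-w_b^4\zeta_b^2}{2\mu_bw_b^2}\,\Sigma_b=\frac{\Sigma_b}{2\nu_bw_b^2}+\tilde O\big(\xi^4(K^2+\zeta_b^2)\big).$$

As long as $|\zeta_b|\le K^3$, this and (11) imply $|\zeta_b|\lesssim K^2$. By (7), $|\zeta_b|$ never reaches $K^3$. Thus, for $t\le t_b$,

$$\zeta_b(t)=\beta_b+\int_0^t\frac{\Sigma_b}{2\nu_bw_b^2}\,dt'+\tilde O(\xi),\qquad|\theta_b|\lesssim K^2w_b^2.\tag{14}$$

In particular,

$$\|H_{bb}+N_b\|\lesssim\xi\qquad(t\le t_b-L/2).\tag{15}$$

Call $b$ *ready* if $t_b-L/2\le t^*$. For such $b$, define $z_b=\zeta_b(t_b-L/2)$, and define $\theta_b^*$ as in the theorem. We claim that

$$1/B\le|z_b|\le B\quad\Longrightarrow\quad\|H_{bb}-\nu_bR(\theta_b^*)\|\lesssim\xi\ \text{ on }[0,t^*].\tag{16}$$

We bound $|\theta_b-\theta_b^*|$ on four successive intervals.

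- Before $t_b-L/2$, both angles are $\tilde O(\xi)$.
- On $[t_b-L/2,t_b]$, we have $u_c\le2\xi$ for all $c\ne b$. So (8), (10) and (14) give $\zeta_b=z_b+\tilde O(\xi)$.
- After $t_b$, equation (13) reads $\dot\theta_b=r_b\sin\theta_b+\tilde O(\xi)$. Until $t_b+\log B$, Grönwall's inequality costs a factor of at most $B^5$.
- After $t_b+\log B$, we have $3\pi/4\le|\theta_b^*|\le\pi$. While the angles differ by at most $\pi/4$, the sine is decreasing between them. Their difference therefore grows by at most $\tilde O(\xi)$.

This proves (16).

Let $D_b=\mathrm{sgn}(t-t_b)N_b$. If $1/B\le|z_b|\le B$, then $\|\nu_bR(\theta_b^*)-D_b\|\le3\min(1,Be^{-4|t-t_b|})$. Consequently,

$$\int_0^{\bar t}\|H_{bb}-D_b\|\,dt\le C\log B\tag{17}$$

holds for $\bar t\le t^*$ in either of two cases: $\bar t\le t_b-L/2$, or $b$ is ready and $1/B\le|z_b|\le B$.

### Step 3: the off-diagonal blocks

Fix $a<b$, and suppose that (17) holds for both indices up to $\bar t$.

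Write $n_i$ for the diagonal entries of $N$. For diagonal arguments with entries $\lambda_i,\lambda_j$, the operator $\mathcal L_{ab}$ multiplies entry $(i,j)$ by $-(n_i-n_j)(\lambda_i-\lambda_j)$. For the arguments $D_a,D_b$, these multipliers are:

- at most $\rho_{ab}$ before $t_a$;
- equal to $\nu_b^2-\nu_a^2<0$ between $t_a$ and $t_b$;
- nonpositive after $t_b$.

Let $\Phi(t,t')$ be the propagator of $\dot Y=\mathcal L_{ab}(H_{aa},H_{bb})Y$. Differentiating $\|Y\|_F$ and applying (17) gives

$$\|\Phi(t,t')\|\lesssim\Lambda_{ab}(t)/\Lambda_{ab}(t')\qquad(t'\le t\le\bar t).\tag{18}$$

Duhamel's formula, (12) and the monotonicity of $w_b$ now imply

$$\|H_{ab}(t)-\Phi(t,0)Q_{ab}\|\lesssim K^2\xi\Lambda_{ab}+\mathbf 1_{t>t_a}\,\xi^2\min(Kw_b,\xi^2).\tag{19}$$

Also $\|\Phi(t,0)Q_{ab}\|\lesssim\Lambda_{ab}$. Using (9), $u_a,u_b\ge\xi$, and $w_a=1$ after $t_a$, we obtain

$$\|H_{ab}\|\lesssim\min(u_aw_b,\ u_bw_a,\ \xi^4,\ m_{ab})\qquad\text{on }[0,\bar t].\tag{20}$$

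### Step 4: the values form a run

We prove by induction that every ready $b$ satisfies (4) and $1/B\le|z_b|\le B$. The estimates below use only the latter bounds on earlier neurons, so hidden constants do not accumulate.

Fix a ready $b$ and put $\bar t=t_b-L/2$. Every $a<b$ is ready, and by induction Step 3 applies to $(a,b)$ up to $\bar t$. Let $Y$ be the solution in Lemma 3.1 with $z=z_a$ and $\omega=\omega_{ab}$. Put

$$Y^*(t)=w_b(t_a)\,Y(t-t_a).$$

Then $\|Y^*\|\lesssim\Lambda_{ab}$. Since $y_\kappa(\theta)=(0,1)^\top+O(|\theta|)$ near zero, (5) gives $\|Y^*(0)-Q_{ab}\|\lesssim\xi\Lambda_{ab}(0)$.

By (15) and (16), the coefficients of the equation for $Y^*$ differ from $\mathcal L_{ab}(H_{aa},H_{bb})$ by $\tilde O(\xi)$. Duhamel's formula and (18) give $\|Y^*-\Phi(t,0)Q_{ab}\|\lesssim\xi\Lambda_{ab}$. With (19), this shows

$$\|H_{ab}-Y^*\|\lesssim K^2\xi w_b,\qquad\|H_{ab}\|+\|Y^*\|\lesssim w_b.$$

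Insert (8) into (14) at $t=\bar t$. The term $E_{bb}$ contributes $\tilde O(\xi^4)$. The terms $c>b$ contribute $\tilde O(K^2\xi^2)$, because $u_c\le2\xi$. Each $c=a<b$ contributes

$$-\frac1{\nu_b}\int_{-t_a}^{\bar t-t_a}e^{-r_bt}\,(Y^\top N_aY)_{12}\,dt+\tilde O(K^2\xi).$$

The range of integration contains $[-L/2,L/2]$. By Lemma 3.1, the integrand is $\tilde O(e^{-2|t|})$ on the whole line. Extending the integral to $\mathbb R$ therefore costs $\tilde O(\xi)$, and the lemma gives

$$z_b=\beta_b+\sum_{a<b}\omega_{ab}\varphi_{ab}(z_a)+\tilde O(K^2\xi).$$

By (7), the error is at most $\delta$. The values $z_1,\dots,z_b$ extend to a $\delta$-run by evaluating the remaining neurons exactly. Safety gives $1/B\le|z_b|\le B$, completing the induction.

### Step 5: closing the bootstrap

Now (17) holds with $\bar t=t^*$ for every neuron, ready or not. So (20) holds on $[0,t^*]$ for every pair. By (14) and $\|H\|\le2$, also $|(H_{bb})_{12}|\lesssim K^2m_{bb}$. By (7), all bounds in (10) are strict at $t^*$. Hence $t^*=T$, every neuron is ready, and $z$ is a $\delta$-run.

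Let $H^*,W^*$ be the block-diagonal matrices in the theorem. By (16) and (20), $\|H-H^*\|\lesssim\xi$ on $[0,T]$. Since $[R(\theta),\sigma]=-2J\sin\theta$, we have $\dot W^*=W^*[H^*,N]$. Therefore

$$\frac d{dt}(WW^{*\top})=W\,[H_{\lfloor t\rfloor}-H^*_t,N]\,W^{*\top}=\tilde O(\xi).$$

As $\|W_0^*-I\|\lesssim\xi$, this proves $\|W-W^*\|\lesssim\xi$ on $[0,T]$.

### Step 6: convergence

At time $T$, we have $\|H_T-N\|_F\lesssim\xi$. Let $X_t$ be $H_t$ with its scalar diagonal removed. Since $[H,N]=[X,N]$,

$$\|H_t-H_{\lfloor t\rfloor}\|_F\lesssim\eta\|X_{\lfloor t\rfloor}\|_F.$$

Hence $\|X_{\lfloor t\rfloor}\|_F\le2\|X_t\|_F$. It follows that $\|E_t\|\lesssim\eta\|X_t\|_F$ and $\|\dot H_t\|+\|\dot W_t\|\lesssim\|X_t\|_F$. For $i\ne j$,

$$\dot X_{ij}=-(n_i-n_j)(H_{ii}-H_{jj})X_{ij}+\sum_k(n_i+n_j-2n_k)X_{ik}X_{kj}+E_{ij}.$$

While $\|H-N\|_F\le\sqrt\xi$, the right side is $-(n_i-n_j)^2X_{ij}+\tilde O(\sqrt\xi\,\|X\|_F)$. Since $|n_i-n_j|\ge1/M$, the norm $\|X\|_F$ decays exponentially at rate at least $1/(2M^2)$.

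The total movement of $H$ and $W$ during this period is thus $\tilde O(\xi)$, so the condition $\|H-N\|_F\le\sqrt\xi$ persists forever. Both matrices converge, and $X_\infty=0$. The matrices $H^*,W^*$ also move by only $\tilde O(\xi)$ after $T$. Applying (7) completes the proof. ∎

## C Proofs of Theorem 2, Corollary 4.1 and Theorem 3

**Passing to the sorting flow.** The diagonal entries of $MN$ are distinct integers in $[-M-s,M+s]$. Replace $N$ by $MN$. For each unused integer $i$ in that interval, append an uncoupled coordinate on which $N$ equals $i$ and $Q$ equals $i/M$. Reorder the coordinates and add a multiple of the identity to $N$, which changes no commutator.

We obtain $N=\mathrm{diag}(1,\dots,d)$ with $d=2(M+s)+1$. Up to the reordering, the new flow at time $t/M$, with step $\eta/M$, is $W_t\oplus I$. By Theorem 1, its limit $H_\infty$ is diagonal and within $1/(4M)$ of $\mathrm{diag}(i/M)_{|i|\le M+s}$. Its entries are therefore increasing. By von Neumann's trace inequality, $W_\infty$ is a global maximizer.

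### Proof of Theorem 2

With constant overhead, assume that all gates are NAND and that $+1$ means true. Each input is a neuron with bias $x_i$ and no incoming weights.

First consider the ideal activation $1/z$. For a gate with input neurons $z',z''$, use seven neurons:

$$z_0=1-\frac1{z'}-\frac1{z''},\qquad\bar z_k=\frac1{z_k},\qquad z_{k+1}=\frac1{2z_k}+\frac1{2\bar z_k}\quad(k=0,1,2).$$

Suppose each input is within $0.1$ of its bit. Then $z_0$ has the sign of the NAND, and $7/9\le|z_0|\le29/9$.

The remaining neurons perform three steps of Newton's iteration for the sign. Each step preserves the sign and squares $(|z|-1)/(|z|+1)$, whose initial absolute value is at most $10/19$. Thus $z_3$ is within $0.02$ of the correct bit. All seven values have absolute value in $[0.3,3.3]$.

By compactness and continuity, there is an absolute $\delta_0\in(0,0.01]$ with the following property. If each of the seven equations is perturbed by at most $3\delta_0$, then all absolute values stay in $[1/4,4]$, and the output is within $0.1$ of the correct bit.

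By Lemma 3.1, fix $M_0$ so that $|\varphi_{ab}(z)-1/z|\le\delta_0$ for $1/4\le|z|\le4$. The weights entering each neuron have total absolute value at most $2$. By induction over the neurons, every $\delta_0$-run satisfies the ideal equations up to $3\delta_0$. The network is therefore $(4,\delta_0)$-safe, and every run has the correct output signs.

Apply Theorem 1 with $L=\lambda M^2\log2$, for a sufficiently large integer $\lambda=O(\log s)$. The $(2,1)$ entry of $e^{-\theta_a^*J/2}$ is $\sin(\theta_a^*/2)$. For $t\ge t_a+L$, it is within $16e^{-8L}$ of $\mathrm{sgn}(z_a)$.

After passing to the sorting flow, the outputs are correct to within $0.01$ from time $O(L)=O(s^2\log s)$ onward. Every step size up to $2^{-3\lambda}/M=s^{-O(1)}$ is allowed. Since each $M\nu_a$ is an integer, every exponential in (5) is an integer power of $2$, with exponent of size $O(s^3\log s)$. The coefficients can thus be written out in logarithmic space. ∎

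### Proof of Corollary 4.1

Evaluating a Boolean circuit on a given input is P-complete [14]. Theorem 2 reduces this problem to ours.

For membership in P, consider $V(W)=W[W^\top QW,N]$ on complex matrices with $\|W\|\le3$. It is bounded by $108d$ and is $O(d)$-Lipschitz. A solution starting at norm at most $2$ is therefore analytic, and bounded by $3$, for complex times $|t|<1/(108d)$.

By Cauchy's estimate, its Taylor polynomial of degree $p$ has error $O(2^{-p})$ at time $1/(216d)$. The cubic ODE gives a recursion that computes the coefficients in polynomial time. Take $216dT$ such steps, rounding to $p$ fractional bits after each one. By Grönwall's inequality, the total error is at most $2^{-p}e^{O(dT)}$. A suitable $p=O(dT)$ keeps it below $1/4$ throughout, which determines the sign. ∎

### Proof of Theorem 3

We adapt the standard extraction of monomials from a smooth activation by finite differences [19]. Two scales are used because the activation depends on the edge.

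Keep $M_0$ from Theorem 2, so that $\gamma_{ab}\in[1/2,2]$. Use $2s+1$ neurons, and put

$$h=\varepsilon A^{-C_1s},\qquad\delta=h^3,\qquad B=h^{-3},$$

where $C_1$ is a large absolute constant. The function

$$\psi_{ij}(z)=\frac{1-\varphi_{ij}(z)/\gamma_{ij}}{\alpha_{ij}}$$

is affine in $\varphi_{ij}(z)$. For $|u|\le1/2$, it satisfies $\psi_{ij}(1+u)=u-k_{ij}u^2+O(|u|^3)$, where $k_{ij}=(1+\alpha_{ij})/2\in[1/2,1]$. For a receiving neuron $j$, define

$$\mathrm{lin}_{aj}=\frac{\psi_{2a-1,j}(z_{2a-1})}{h^2},\qquad\mathrm{sq}_{aj}=\frac{h\,\mathrm{lin}_{aj}-\psi_{2a,j}(z_{2a})}{k_{2a,j}h^2}.$$

With $G=8A^2/\varepsilon$, the network equations are

$$z_{2b-1}=1+h^2\Big(l_b(x)+\sum_{a<b}\big(\lambda_{ab}\mathrm{lin}_{a,2b-1}+\lambda'_{ab}\mathrm{sq}_{a,2b-1}\big)\Big),$$

$$z_{2b}=1+h\,\mathrm{lin}_{b,2b},\qquad z_{2s+1}=1+G^{-1}\mathrm{lin}_{s,2s+1}.$$

All biases and weights are at most $B$ in absolute value. Only the biases depend on $x$, and they do so affinely.

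Take any $\delta$-run, and put $\hat p_b=(z_{2b-1}-1)/h^2$. If $|\hat p_a|\le2A$, Taylor expansion gives, in order,

$$\mathrm{lin}_{aj}=\hat p_a+O(A^2h^2),\qquad z_{2a}=1+h\hat p_a+O(A^2h^3),\qquad\mathrm{sq}_{aj}=\hat p_a^2+O(A^3h).$$

Let $e_b=|\hat p_b-p_b|$. As long as the earlier errors are at most $1$,

$$e_b\le4A^2\sum_{a<b}e_a+O(sA^4h).$$

Induction gives $e_b=O(sA^4h(5A^2)^s)$, which is at most $\varepsilon$ for large $C_1$. All neuron values lie in $[1/2,3/2]$, so the network is $(B,\delta)$-safe. The last value is $z=1+G^{-1}(F(x)+O(\varepsilon))$.

Apply Theorem 1 with the smallest admissible $L$. The last neuron has $\nu=1$. At its scheduled time, the upper-left entry of its block is

$$\frac{z^2-1}{z^2+1}+O(\delta)=G^{-1}\big(F(x)+O(\varepsilon)+O(A^2/G)\big)=G^{-1}\big(F(x)+O(\varepsilon)\big).$$

In the sorting flow, this happens at time $O(L)=O(s^2(s\log A+\log(1/\varepsilon)))$. Replacing $\varepsilon$ by a small constant multiple finishes the proof. ∎

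## D Proofs of Theorem 4 and Corollary 4.2

We make the flow shift a long array of vectors repeatedly, rotating its entries at each shift. A slowly varying array barely changes under the shifts, so only the rotations remain visible. A similar use of nearly shift-invariant states appears in [1].

### Proof of Theorem 4

**Reductions.** If $W_t$ solves (2) for $(Q,N)$ and $O_1,O_2$ are orthogonal, then $O_1W_tO_2$ solves it for $(O_1QO_1^\top,O_2^\top NO_2)$. Scaling $N$ rescales time. We may therefore assume $U_0=I$. It suffices to find a flow with $W_0=I$, a time $T$ and a matrix $F_0$ with $k$ orthonormal columns such that

$$\|W_t^\top F_0-F_0U_{t/T}^\top\|=O(\varepsilon)\qquad(0\le t\le T).\tag{21}$$

Choose an integer $r\ge1$ such that $\|U_t-U_{t'}\|\le\varepsilon$ whenever $|t-t'|\le1/r$. Set

$$n=\lceil r/\varepsilon+\varepsilon^{-2}\rceil,\qquad d=k(n+r),\qquad G_j=U_{j/r}^\top U_{(j-1)/r}.$$

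For Lipschitz paths, $r=\lceil\lambda/\varepsilon\rceil$ gives the claimed dimension.

**The flow.** Split $\mathbb R^d$ into $n+r$ *sites* of dimension $k$, with coordinate inclusions $E_l$. Let $N=\sum_l l\,E_lE_l^\top$.

There are $r$ *particles*. Particle $j$ starts at site $r+1-j$ and makes $n$ hops to the right, at the times

$$t_{j,i}=\big((j-1)n+i-\tfrac12\big)L,\qquad1\le i\le n.$$

Put $T=rnL$ and $C_j=-G_j^\top$. Let $Q$ be the orthogonal projection onto the span of the columns of the matrices

$$X_j=\sum_{i=0}^n\exp\Big(-\sum_{i'=1}^it_{j,i'}\Big)E_{r+1-j+i}\,C_j^{\,i},\qquad1\le j\le r.$$

For a projection $H$, we have $[H,[H,N]]=(I-H)NH+HN(I-H)$. This is the equation satisfied by the orthogonal projection onto $e^{tN}\mathrm{range}(Q)$, so $H_t$ is that projection.

**One hop.** Suppose $|t-t_{j,i}|\le L/2$, and that this hop leads from site $l$ to site $l+1$. Put $\psi=\arctan e^{t-t_{j,i}}$.

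Consecutive nonzero blocks of $e^{tN}X_{j'}$ have norm ratio $e^{t-t_{j',i'}}$. This ratio is at least $e^{L/2}$ for earlier hops and at most $e^{-L/2}$ for later ones. Multiply each $e^{tN}X_{j'}$ on the right by a suitable invertible matrix. Up to an error $O_d(e^{-L/2})$, the result is the inclusion of the current site of $j'$ if $j'\ne j$, and is

$$E_l\cos\psi+E_{l+1}C_j\sin\psi$$

if $j'=j$. These limiting frames occupy disjoint sites. Hence

$$[N,H_t]=\dot\psi\,A+O_d(e^{-L/2}),\qquad A=E_{l+1}C_jE_l^\top-E_lC_j^\top E_{l+1}^\top.$$

Let $V_t$ be $e^{\psi A}$ times the ordered product of the matrices $e^{\pi A/2}$ for all earlier hops. At the ends of each window, $\psi$ is within $e^{-L/2}$ of $0$ or $\pi/2$. Since $\frac d{dt}W^\top=[N,H]W^\top$ and all propagators are orthogonal, errors add, and

$$\sup_{t\le T}\|W_t^\top-V_t\|=O_d\big((1+L)e^{-L/2}\big).$$

Choose $L$ so that this is at most $\varepsilon$.

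**The array.** Define

$$\chi_l=\sqrt{\frac2{n+1}}\,\sin\frac{\pi(l-r)}{n+1}\quad(r<l\le n+r),$$

with $\chi_l=0$ otherwise. For $0\le j\le r$, let $F_j=\sum_l\chi_{l+j}E_l$. We have $\sum\chi_l^2=1$ and $\sum\chi_l\chi_{l+1}=\cos(\pi/(n+1))$. So $F_j$ has orthonormal columns, and $\|F_j-F_0\|\le\pi r/n$.

A completed hop sends $E_{l+1}$ to $-E_lC_j^\top=E_lG_j$. Each particle starts immediately to the left of the array and passes through all of it. By induction, after particle $j$ has finished,

$$VF_0=F_jU_{j/r}^\top.$$

During its hop from $l$ to $l+1$, the blocks of $V_tF_0$ to the left of $l$ agree with $F_jU_{j/r}^\top$. Those to the right of $l+1$ agree with $F_{j-1}U_{(j-1)/r}^\top$. The other two have norm at most $\sqrt{2/n}$. Therefore

$$\|V_tF_0-F_0U_{t/T}^\top\|=O(\varepsilon+r/n+n^{-1/2})=O(\varepsilon),$$

with an absolute constant. This proves (21). ∎

### Proof of Corollary 4.2

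Put $\varrho=e^T(\|y_0\|+\|b\|)$. All weight matrices below have norm at most one, so all states and their time derivatives have norm at most $\varrho$.

Divide $[0,T]$ into $n$ equal intervals, and use a state $(x^0,\dots,x^n)\in(\mathbb R^k)^{n+1}$. Only $x^0$ has a nonzero initial value or bias. On interval $j$, let $U_t$ act on $(x^0,x^j)$ by the Halmos dilation [11]

$$\begin{pmatrix}A_t&-(I-A_tA_t^\top)^{1/2}\\(I-A_t^\top A_t)^{1/2}&A_t^\top\end{pmatrix},$$

and as the identity on the other blocks. This matrix is orthogonal. Its determinant is $1$, as one sees by scaling $A_t$ continuously to zero.

Run (1) with weights $U_t$. Since $f(0)=0$, block $x^j$ is zero until interval $j$, and it has norm at most $\varrho T/n$ during that interval. Thus

$$\|\dot x^0-f(A_tx^0+b)\|\le\varrho T/n.$$

The special orthogonal group is path-connected. We can therefore make $U$ continuous by changing it on a set of arbitrarily small measure.

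Apply Theorem 4 to this continuous path, with time rescaled to $[0,T]$ and accuracy $\varepsilon'$. The first $k(n+1)$ coordinates of the resulting ISO-ODEtoODE satisfy the equation with weights $U_t$, up to a defect of norm $\varepsilon'\varrho$. In each of these three approximations, the time integral of the defect can be made an arbitrarily small multiple of $\varrho$. Grönwall's inequality proves the first statement.

For the second, we use that networks with one hidden layer and a continuous nonpolynomial activation are dense in the continuous maps on compact sets [19, Theorem 3.1]. It therefore suffices to treat

$$g(u)=(C^+-C^-)\,|Vu+c|,$$

where $C^\pm$ have nonnegative entries. Starting from $(u,0,0,0)$, run

$$\dot u=0,\qquad\dot h=|Vu+c|/T,\qquad\dot o^\pm=|2\sqrt2\,C^\pm h|/T.$$

Then $(o_T^+-o_T^-)/\sqrt2=g(u)$. The input matrix has orthonormal columns and the output matrix has orthonormal rows. For large $T$, the weight matrix has norm at most one, so the first statement applies. ∎
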